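# The Smallest Problem-Independent Wasserstein Radius for Two-Stage Linear Programs with Convex Semialgebraic Support

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao and Guan equip a two-stage linear program with a Wasserstein ball whose radius is of order $N^{-1/2}$ for $N$ samples. In dimension $m\ge3$, such a ball need not contain the true distribution, and the standard remedy is a radius of order $N^{-1/m}$. We ask how large the radius must be for the risk-averse cost to bound the true cost of every two-stage linear program with fixed recourse, deterministic costs and affine uncertainty. The answer depends on the faces of the support. For a full-dimensional compact convex semialgebraic support, let $t_k$ be the dimension of its family of $k$-dimensional faces, and let $d=\max_k(t_k+k/2)$. The smallest valid radius has order $N^{-1/2}$ if $d<2$ and $N^{-1/d}$ if $d>2$. If $d=2$, its order lies between $\sqrt{\log N/N}$ and $\log N/\sqrt N$. A box has $d=m/2$, whereas an ellipsoid in dimension $m\ge2$ has $d=m-1$. In particular, on a box, the Zhao–Guan radius is valid at all sufficiently high confidence levels exactly when $m\le3$.

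*Key words:* two-stage stochastic programming; Wasserstein metric; finite-sample guarantee; faces of convex bodies

# 1 Introduction

A planner chooses $x$ from a compact set $X\subset\mathbb R^n$, observes a random vector $\xi$ in a supporting space $\Omega\subset\mathbb R^m$, and then pays
$$\mathcal Q(x,\xi)=\min_y\{q^\top y: A(\xi)x+Gy\ge b(\xi)\},\tag{1}$$
where $A$ and $b$ are affine in $\xi$. If the distribution $\mathbb P$ of $\xi$ were available, the planner would solve
$$\text{(SP)}\qquad v^*=\min_{x\in X}J(x),\qquad J(x)=c^\top x+\mathbb E_{\mathbb P}[\mathcal Q(x,\xi)].$$
Given only the empirical distribution $\mathbb P_0$ of $N$ independent samples, Zhao and Guan [20] propose
$$\text{(DD-SP)}\qquad v_\theta=\min_{x\in X}J_\theta(x),\qquad J_\theta(x)=c^\top x+\max_{\hat{\mathbb P}\in\mathcal D_\theta}\mathbb E_{\hat{\mathbb P}}[\mathcal Q(x,\xi)].$$
Here $\mathcal D_\theta$ consists of the distributions on $\Omega$ within type-1 Wasserstein distance $\theta$ of $\mathbb P_0$. For a confidence level $\beta$ and a support of diameter $B$, they take
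$$\theta=B\sqrt{\frac2N\log\frac1{1-\beta}}.\tag{2}$$

Formula (2) is convenient because it does not involve the optimization problem. It is derived from the assertion that $\mathcal D_\theta$ contains $\mathbb P$ with probability $\beta$ [20, Proposition 1]. That assertion fails in general, since every distribution with $N$ atoms is at distance at least of order $N^{-1/m}$ from the uniform distribution on a cube.

Later work offers two ways to obtain a guarantee. The first enlarges the ball until it contains $\mathbb P$. This gives a problem-independent radius of order $N^{-1/m}$ for $m\ge3$ [8, 16]. The second keeps the order $N^{-1/2}$, up to logarithms, but lets the radius depend on the complexity and regularity of the loss family [3, 9, 15]. Neither identifies the smallest problem-independent radius for (DD-SP).

The convexity of $\mathcal Q(x,\cdot)$ connects this question with barycentric transport and with Wasserstein projections in the convex order [2, 11, 13]. Sampling bounds for these projections, with the usual exponent $1/m$, appear in [12]. It is also known that empirical averages of convex Lipschitz functions converge uniformly at rate $N^{-2/m}$ for $m>4$ [4, 6]. These results do not account for the requirement that the worst-case distribution stay in $\Omega$. That requirement is known to affect reformulations of (DD-SP) [5]. Moreover, Laraki [14] showed that convex envelopes on $\Omega$ preserve Lipschitz bounds uniformly only when $\Omega$ is a polytope. We show that the support changes the statistical exponent, and we compute that exponent. To our knowledge, this dependence has not been studied before. The results are as follows.

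1. For every compact convex support, we express the exact worst-case confidence level of (DD-SP) as the distribution function of a single statistic.

2. For convex semialgebraic supports, we define an effective dimension $d$ from the faces of $\Omega$. The smallest valid radius has order $N^{-1/\max(d,2)}$ when $d\ne2$. When $d=2$, our bounds differ by a factor $\sqrt{\log N}$. For every such support with $m\ge3$, this improves polynomially on $N^{-1/m}$.

3. When $d>2$, the lower bound already holds with right-hand-side uncertainty, $O(N)$ first-stage variables and one second-stage variable.

4. We identify the convex semialgebraic supports on which (2) is valid at high confidence levels. We also show that replacing a curved support by a box containing it can make the certified cost converge polynomially faster.

Section 2 sets up the problem. Section 3 reformulates the guarantee and constructs worst-case instances. Section 4 proves the rates, Section 5 gives examples and consequences, and Section 6 concludes.

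# 2 Framework for Problem-Independent Guarantees

## 2.1 Valid Radii

Throughout, $\Omega$ is compact and convex with nonempty interior, and the transport cost $\rho$ is induced by a norm. Diameters and Lipschitz constants refer to $\rho$ unless stated otherwise, and $|\cdot|$ is the Euclidean norm. We write $\mathbb Pf$ for $\mathbb E_{\mathbb P}[f]$. Positive constants $C$ and $\kappa$ may change from line to line. Unless stated otherwise, they depend only on $\Omega$ and $\rho$.

An *instance* is a choice of $X,c,q,A,G,b$, of any finite size, for which (1) is finite on $X\times\Omega$. The value of a linear program is convex and piecewise affine in its right-hand side. Hence $\mathcal Q$ is Lipschitz on $X\times\Omega$ and convex in $\xi$. We consider three guarantees, each of which implies the next:

- **(G1)** $J(x)\le J_\theta(x)$ for all $x\in X$.
- **(G2)** $J(x)\le v_\theta$ for every optimal solution $x$ of (DD-SP).
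- **(G3)** $v^*\le v_\theta$.

A number $\theta\ge0$ is *valid at level* $\beta$ if (G1) has probability at least $\beta$ for every instance and every $\mathbb P$ on $\Omega$. Let $\theta_N(\Omega,\beta)$ be the infimum of the valid radii.

## 2.2 Effective Dimension

A *face* of $\Omega$ is a nonempty convex subset $F$ such that any segment in $\Omega$ whose relative interior meets $F$ lies in $F$. This includes $\Omega$ itself and its extreme points. Each $\xi\in\Omega$ lies in the relative interior of exactly one face, namely
$$F(\xi)=\{\zeta\in\Omega:\ \xi+\lambda(\xi-\zeta)\in\Omega\text{ for some }\lambda>0\}.$$

Suppose that $\Omega$ is *semialgebraic*, that is, a finite Boolean combination of sets defined by polynomial inequalities. This covers all supports representable by linear, second-order cone or semidefinite constraints. The sets $S_k=\{\xi:\dim F(\xi)=k\}$ are then semialgebraic. By semialgebraic choice, there is a semialgebraic set $T_k\subset S_k$ containing exactly one relative interior point of each $k$-dimensional face. The natural map $S_k\to T_k$ has $k$-dimensional fibers, so
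$$t_k:=\dim T_k=\dim S_k-k .$$
We define the *effective dimension*
$$d=d(\Omega)=\max_{k:\,S_k\ne\emptyset}\Big(t_k+\frac k2\Big).\tag{3}$$
Thus a direction along a face counts one half, and a direction across a family of faces counts one. Since $t_m=0$, and $t_k+k\le m-1$ for $k<m$, we have $m/2\le d\le m-1$ whenever $m\ge2$.

## 2.3 Standard Tools

We use the following known results. For a function class $\mathcal G$, let $H(\mathcal G,\varepsilon)$ be the logarithm of its $\varepsilon$-covering number in the supremum norm.

*Duality* ([20, Proposition 2], [10]). For continuous $f$ on $\Omega$,
$$\max_{\hat{\mathbb P}\in\mathcal D_\theta}\hat{\mathbb P}f=\inf_{\lambda\ge0}\Big\{\lambda\theta+\mathbb P_0\max_{\zeta\in\Omega}\{f(\zeta)-\lambda\rho(\cdot,\zeta)\}\Big\}.\tag{4}$$

*Bronshtein's theorem* [4]. On a fixed cube in $\mathbb R^k$, $k\ge1$, the convex functions with fixed bounds on their values and Lipschitz constants satisfy $H=O(\varepsilon^{-k/2})$.

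*Dudley's bound* [19, Chapter 5]. If the functions in $\mathcal G$ take values in $[0,B]$, then
$$\mathbb E\sup_{g\in\mathcal G}(\mathbb P-\mathbb P_0)g\le C\inf_{0<\delta\le B}\Big\{\delta+N^{-1/2}\int_\delta^B\sqrt{H(\mathcal G,\varepsilon)}\,d\varepsilon\Big\}.\tag{5}$$

*Semialgebraic geometry* [7]. We use cell decomposition, semialgebraic choice and the fiber dimension formula. A semialgebraic function on an open set is $C^1$ outside a set of lower dimension. In a semialgebraic family of univariate functions, the number of monotone pieces is uniformly bounded.

*The Yomdin–Gromov theorem* (see [17, Section 2]). A bounded semialgebraic set of dimension $t\ge1$ is the union of the images of finitely many semialgebraic $C^1$ maps on $(0,1)^t$ with bounded derivatives.

# 3 Exact Reformulation and Worst-Case Instances

In this section, $\Omega$ need not be semialgebraic. Let $\mathcal C$ be the set of continuous convex functions on $\Omega$. The least 1-Lipschitz majorant of $f\in\mathcal C$ is
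$$f^\sharp(\xi)=\max_{\zeta\in\Omega}\{f(\zeta)-\rho(\xi,\zeta)\}.$$
Because $\zeta$ is confined to $\Omega$, the function $f^\sharp$ need not be convex. Define the *critical radius*
$$\Theta=\sup_{f\in\mathcal C}\{\mathbb Pf-\mathbb P_0f^\sharp\}\in[0,B].\tag{6}$$
Changing one sample changes $\Theta$ by at most $B/N$. The bounded differences inequality [19, Chapter 2] gives, for either sign and all $u\ge0$,
$$\Pr\{\pm(\Theta-\mathbb E\Theta)\ge u\}\le \exp(-2Nu^2/B^2).\tag{7}$$

**Proposition 1.** *We have $\mathbb Pf\le\max_{\hat{\mathbb P}\in\mathcal D_\theta}\hat{\mathbb P}f$ for all $f\in\mathcal C$ if and only if $\Theta\le\theta$.*

*Proof.* In (4), the term with $\lambda=0$ equals $\max f$, which is at least $\mathbb Pf$. For $\lambda>0$, the term is at least $\mathbb Pf$ exactly when $\theta+\mathbb P_0(f/\lambda)^\sharp\ge\mathbb P(f/\lambda)$. The claim follows because $\mathcal C$ is a cone. □

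By the minimax theorem, $\Theta$ is therefore the distance from $\mathbb P_0$ to the distributions on $\Omega$ that dominate $\mathbb P$ in the convex order. Formula (6) is a support-constrained version of the forward projection duality in [13].

**Proposition 2.** *For each $\mathbb P$, there is a sequence of instances, independent of the data, along which*
$$\liminf\Pr\{v_\theta<v^*\}\ge\Pr\{\Theta>\theta\}\qquad\text{for every }N\text{ and }\theta.$$

*Proof.* Finite maxima of affine functions with rational coefficients are uniformly dense in $\mathcal C$. Enumerate them and subtract their means, obtaining functions $f_j=\max_l\ell_{jl}$ with $\mathbb Pf_j=0$. The map $f\mapsto f^\sharp$ is nonexpansive in the supremum norm and commutes with adding constants. Hence $\Theta=\sup_j(-\mathbb P_0f_j^\sharp)$.

For the $n$th instance, let $X$ be the probability simplex in $\mathbb R^n$, let $c=0$, and let
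$$\mathcal Q(x,\xi)=\min\Big\{\sum_{j\le n}y_j:\ y_j\ge x_j\ell_{jl}(\xi)\ \text{ for all }j\le n\text{ and }l\Big\}=\sum_{j\le n}x_jf_j(\xi).$$
Then $J\equiv0$, so $v^*=0$. Evaluating (4) at $\lambda=1$ and at the vertices of $X$ gives $v_\theta\le\theta+\min_{j\le n}\mathbb P_0f_j^\sharp$. The right-hand side decreases to $\theta-\Theta$ as $n\to\infty$. □

By Proposition 1, the event $\Theta\le\theta$ implies (G1) for all instances simultaneously. Together with Proposition 2, this proves the following theorem.

**Theorem 1.** *Fix a compact convex support $\Omega$, a distribution $\mathbb P$, a sample size $N$ and a radius $\theta$. For each of (G1), (G2) and (G3), the infimum of its probability over all instances equals $\Pr\{\Theta\le\theta\}$. Consequently, the three guarantees have the same valid radii, and $\theta_N(\Omega,\beta)$ is the supremum over $\mathbb P$ of the $\beta$-quantile of $\Theta$.*

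The valid radii are unchanged if only distributions with densities are allowed. Indeed, replace $\xi$ by $(1-\delta)\xi+\delta\eta$, where $\eta$ is independent and uniform on $\Omega$. Since (6) is lower semicontinuous in $\mathbb P$ and in the samples, Fatou's lemma transfers validity to the limit $\delta\to0$.

For the box and the metric used in the exact separation algorithm of [20], the statistic simplifies.

**Proposition 3.** *If $\Omega=\prod_i[W_i^-,W_i^+]$ and $\rho$ is the $L^1$ distance, then $\Theta$ is the supremum of $(\mathbb P-\mathbb P_0)f$ over convex 1-Lipschitz functions $f$.*

*Proof.* The coordinate hyperplanes through $\xi$ divide $\Omega$ into boxes on which $f-\rho(\xi,\cdot)$ is convex. Some maximizer therefore has $\zeta_i\in\{W_i^-,\xi_i,W_i^+\}$ for every $i$, as in [20, Lemma 1]. For each of these $3^m$ patterns, both $\zeta$ and $\rho(\xi,\zeta)$ are affine in $\xi\in\Omega$. Thus $f^\sharp$ is convex. Since $f\le f^\sharp=(f^\sharp)^\sharp$, we may replace $f$ by $f^\sharp$ in (6). □

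# 4 Convergence Analysis

From now on, $\Omega$ is semialgebraic and $d$ is given by (3).

## 4.1 Upper Bound

We first show that the faces of $\Omega$ admit small nets. We then approximate $f^\sharp$ using one convex function for each face in a net. The device of selecting points where a derivative is nearly largest, used in the next proof, comes from the proof of the Yomdin–Gromov theorem [17].

**Lemma 1.** *For $0<\varepsilon\le B$, there are at most $C\varepsilon^{-t_k}$ faces of dimension $k$ such that every $k$-dimensional face is within Hausdorff distance $\varepsilon$ of one of them.*

*Proof.* Let $U$ be an open cube containing $\Omega$. For $s\in T_k$ and $y\in U$, let $\varphi(s,y)$ be the Euclidean distance from $y$ to $F(s)$. The supremum distance between two functions $\varphi(s,\cdot)$ is the Euclidean Hausdorff distance between the corresponding faces. By equivalence of norms, it suffices to prove the following claim.

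*Let $T$ be semialgebraic of dimension at most $t$. Let $\varphi:T\times U\to\mathbb R$ be bounded, semialgebraic and 1-Lipschitz in $y$ for the Euclidean norm. Then $\{\varphi(s,\cdot):s\in T\}$ contains an $\varepsilon$-net of size $O(\varepsilon^{-t})$.*

We use induction on $t$, the case $t=0$ being trivial. The induction hypothesis lets us discard semialgebraic subsets of $T$ of dimension less than $t$, together with their closures in $T$. By cell decomposition, we may assume that $T$ is open in $(0,1)^t$.

Let $V\subset T\times U$ be the largest open set on which $\varphi$ is $C^1$. Its complement has dimension less than $t+m$. After discarding, every section $V_s$ is dense in $U$. The Lipschitz property in $y$ then makes $\varphi$ continuous on all of $T\times U$.

Suppose that $y(s)\in V_s$ is a semialgebraic selection, and put $\Psi(s)=(y(s),\varphi(s,y(s)))$. Wherever $y$ is differentiable, the chain rule gives
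$$|\nabla_s\varphi(s,y(s))^\top v|\le2|D\Psi(s)v|\qquad\text{for all }v\in\mathbb R^t.\tag{8}$$

We show that $\mathcal A_s=\{\nabla_s\varphi(s,y):y\in V_s\}$ is bounded for all $s$ outside a set of dimension less than $t$. Otherwise, it is unbounded for all $s$ in some cube. On that cube, select $y_R(s)$, semialgebraically in $(s,R)$, with $|\nabla_s\varphi(s,y_R(s))|\ge R$. The corresponding maps $\Psi_R$ are uniformly bounded. On lines parallel to the axes, their components have a uniformly bounded number of monotone pieces. Hence $\int|D\Psi_R|\,ds$ is bounded in $R$. This contradicts (8), which gives $|D\Psi_R|\ge R/2$ almost everywhere.

Discard the exceptional set. Select semialgebraically $t$ vectors from $\mathcal A_s\cup\{e_1,\dots,e_t\}$ whose absolute determinant is at least half the supremum over all such choices. By Cramer's rule, every element of $\mathcal A_s$ is a linear combination of these vectors with coefficients in $[-2,2]$. Select semialgebraically points $y_1(s),\dots,y_t(s)\in V_s$ whose gradients include all the chosen vectors that belong to $\mathcal A_s$. Define
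$$\bar\Psi(s)=\big(s,\ (y_i(s),\varphi(s,y_i(s)))_{i\le t}\big).$$
After discarding once more, $\bar\Psi$ is $C^1$, and (8) implies
$$|\nabla_s\varphi(s,y)^\top v|\le4t\,|D\bar\Psi(s)v|\qquad\text{for all }(s,y)\in V,\ v\in\mathbb R^t.\tag{9}$$

Apply the Yomdin–Gromov theorem to the bounded set $\bar\Psi(T)$. Since $s$ is among the coordinates of $\bar\Psi$, we obtain finitely many semialgebraic $C^1$ maps $\sigma:(0,1)^t\to T$ that cover $T$ and for which $D(\bar\Psi\circ\sigma)$ is bounded.

Each function $(u,y)\mapsto\varphi(\sigma(u),y)$ is continuous. By (9), its gradient is bounded outside the set $\{(u,y):(\sigma(u),y)\notin V\}$. This set has dimension less than $t+m$, so a generic segment meets it in finitely many points. The function is therefore Lipschitz, and a grid in $u$ gives the required net. □

**Proposition 4.** *The class $\mathcal G=\{f^\sharp:f\in\mathcal C,\ \min f^\sharp=0\}$ satisfies $H(\mathcal G,\varepsilon)\le C\varepsilon^{-d}$ for $0<\varepsilon\le B$.*

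*Proof.* Let $\mathcal E$ be the union over $k$ of the nets in Lemma 1, and fix $g=f^\sharp\in\mathcal G$. For $F\in\mathcal E$, let $h_F$ be the supremum of the affine 1-Lipschitz functions on $\mathbb R^m$ that lie below $g$ on $F$. Then $h_F$ is convex and 1-Lipschitz, and $0\le h_F\le g\le B$ on $F$. Put
$$\tilde g(\xi)=\max_{F\in\mathcal E}\max_{\zeta\in F}\{h_F(\zeta)-\rho(\xi,\zeta)\}.$$
We claim that
$$g-4\varepsilon\le\tilde g\le g.\tag{10}$$
The upper bound holds because $g$ is 1-Lipschitz.

For the lower bound, fix $\xi$ and choose $\zeta$ with $g(\xi)=f(\zeta)-\rho(\xi,\zeta)$. Optimality and the triangle inequality give
$$f(\zeta')\le f(\zeta)+\rho(\zeta,\zeta')\qquad\text{for all }\zeta'\in\Omega.\tag{11}$$
Since $\zeta$ is in the relative interior of $F(\zeta)$, the restriction of $f$ to this face has an affine minorant $\ell$ with $\ell(\zeta)=f(\zeta)$. Inequality (11), applied near $\zeta$, shows that $\ell$ is 1-Lipschitz on the affine hull of the face. By the Hahn–Banach theorem, it extends to an affine 1-Lipschitz function on $\mathbb R^m$.

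Take $F\in\mathcal E$ within distance $\varepsilon$ of $F(\zeta)$. From $\ell\le g$ on $F(\zeta)$, we get $\ell-2\varepsilon\le g$ on $F$. Hence $h_F\ge\ell-2\varepsilon$. Evaluating at a point of $F$ within $\varepsilon$ of $\zeta$ gives $\tilde g(\xi)\ge f(\zeta)-\rho(\xi,\zeta)-4\varepsilon$, which proves (10).

By (10), knowing each $h_F$ on $F$ to accuracy $\varepsilon$ determines $g$ to accuracy $5\varepsilon$. For $k\ge1$, apply Bronshtein's theorem on a cube of fixed size in the affine hull of $F$. The $k$-dimensional faces contribute at most $C\varepsilon^{-t_k}\varepsilon^{-k/2}\le C\varepsilon^{-d}$ to the logarithm of the number of possibilities.

For $k=0$, we must specify $g$ at extreme points. Use the nets of Lemma 1 at scales $\varepsilon_j=2^{-j}B$, down to the first scale below $\varepsilon/2$. On the $j$th net, round $g$ to multiples of $\varepsilon_j$. Given the preceding level, each rounded value has a bounded number of possibilities, because $g$ is 1-Lipschitz. The total contribution is at most $C\sum_j\varepsilon_j^{-t_0}\le C\varepsilon^{-d}$, since $d\ge t_0$ and $d>0$. □

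Define
$$r_d(N)=\begin{cases}N^{-1/2},&d<2,\\ N^{-1/2}\log(N+1),&d=2,\\ N^{-1/d},&d>2.\end{cases}$$
Since $f\le f^\sharp$, we have $\Theta\le\sup_{g\in\mathcal G}(\mathbb P-\mathbb P_0)g$. Proposition 4 and (5) therefore give
$$\mathbb E\Theta\le C\,r_d(N)\qquad\text{for every }\mathbb P\text{ and }N.\tag{12}$$

## 4.2 Lower Bounds

The lower bounds rest on the fact that convexity at a point only constrains a function through the face containing that point.

**Lemma 2.** *Let $g$ be continuous on $\Omega$, let $F$ be a face, and let $h$ be convex on $F$ with $h\le g$ there. For every $\xi\in F$ and $\delta>0$, there is an affine function $\ell$ with $\ell\le g$ on $\Omega$ and $\ell(\xi)\ge h(\xi)-\delta$.*

*Proof.* The convex hull of the graph of $g$ is compact, so adding the upward ray gives a closed convex set $K$. Any representation of $\xi$ as a convex combination of points of $\Omega$ uses only points of $F$. Hence every point of $K$ above $\xi$ has height at least $h(\xi)$. Strictly separate $(\xi,h(\xi)-\delta)$ from $K$. Since $K$ contains points above $\xi$, the separating hyperplane is not vertical, and it is the graph of the required function. □

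Fix $k$ attaining the maximum in (3), and let $t=t_k$. We read $[0,1]^0$ as a single point.

**Lemma 3.** *There are distinct $k$-dimensional faces $F_s$, $s\in[0,1]^t$, an affine map $z:\mathbb R^m\to\mathbb R^k$, and a bi-Lipschitz embedding $\Gamma:[0,1]^t\times[0,1]^k\to\Omega$ with the following properties. The map $z$ is bijective on the affine hull of each $F_s$. The point $\Gamma(s,w)$ lies in the relative interior of $F_s$ and satisfies $z(\Gamma(s,w))=w$.*

*Proof.* Parametrize a $t$-dimensional cell of $T_k$ by $s$ in an open cube, and let $F_s$ be the corresponding face. For each $s$, some coordinate projection onto $\mathbb R^k$ is bijective on the affine hull of $F_s$. After shrinking the cube, one projection $z$ works for all $s$. Its inverse $\Gamma(s,\cdot)$ is affine with semialgebraic coefficients, which are $C^1$ after further shrinking.

The set of $(s,w)$ for which $\Gamma(s,w)$ is in the relative interior of $F_s$ has dimension $t+k$, so it has nonempty interior. On this set, $\Gamma$ is injective, because distinct faces have disjoint relative interiors. By the constant rank theorem, $\Gamma$ has rank $t+k$ at some interior point. It is bi-Lipschitz on a small closed cube around that point. Translate and rescale $s$ and $z$ to make this the unit cube. □

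Put $p(\xi)=|z(\xi)|^2$. Partition the unit cube into *cells of level $j$*, with side $4^{-j}$ in the $s$-coordinates and $2^{-j}$ in the $w$-coordinates. There are $4^{jd}$ such cells.

**Proposition 5.** *Suppose $d>2$. For each $N$, there are a distribution and an instance with right-hand-side uncertainty only, at most $CN$ first-stage variables and constraints, and one second-stage variable, such that*
$$\Pr\{v^*\le v_\theta\}\le\exp(-\kappa N^{1-2/d})\qquad\text{whenever }\theta\le \kappa N^{-1/d}.$$

*Proof.* Take the least $i$ with $n:=4^{id}\ge2N$, and put $\varepsilon=4^{-i}$. Then $n\le CN$ and $\varepsilon\ge\kappa N^{-1/d}$. Let $a_1,\dots,a_n$ be the images under $\Gamma$ of the centers of the cells of level $i$. Let $\mathbb P$ be uniform on these points.

The functions $\tau_j(\zeta)=p(\zeta)-|z(\zeta)-z(a_j)|^2$ are affine. They have a common Lipschitz constant $L_0$ that does not depend on $N$. We claim that, for a constant $L$,
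$$\tau_j(\zeta)\le g_j(\zeta):=\min_l\{p(a_l)-\varepsilon\mathbf 1_{l\ne j}+L\rho(\zeta,a_l)\}\qquad\text{for }\zeta\in F(a_j).\tag{13}$$
Start from $\tau_j(\zeta)\le\tau_j(a_l)+L_0\rho(\zeta,a_l)$ and $\tau_j\le p$. These handle $l=j$. If $l\ne j$ and $a_l\in F(a_j)$, then $|z(a_l)-z(a_j)|^2\ge\varepsilon$, which supplies the term $-\varepsilon$.

If $a_l\notin F(a_j)$, then $\rho(\zeta,a_l)\ge\kappa\varepsilon$. When $z(\zeta)\in[0,1]^k$, this follows from the bi-Lipschitz property of $\Gamma$. Otherwise it follows from $|z(\zeta)-z(a_l)|\ge2^{-i-1}$. Thus $L=L_0+1/\kappa$ proves (13).

By Lemma 2 and a vertical shift, there are affine functions $\ell_j$ with
$$\ell_j(a_j)=p(a_j),\qquad \ell_j\le g_j+\varepsilon/8\ \text{ on }\Omega.\tag{14}$$
Define the instance by $X=[0,\varepsilon/2]^n$, $c=-(1,\dots,1)/n$ and
$$\mathcal Q(x,\xi)=\min\{y:\ y\ge x_j+\ell_j(\xi),\ j=1,\dots,n\}.$$
By (14), $\mathcal Q(x,a_l)=p(a_l)+x_l$. Hence $J(x)=\mathbb Pp=v^*$ for every $x$.

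Set $\bar x_j=0$ if $a_j$ has been observed, and $\bar x_j=\varepsilon/2$ otherwise. At least half the points are unobserved, so $c^\top\bar x\le-\varepsilon/4$. For every observed $a_l$, (14) gives
$$\mathcal Q(\bar x,\zeta)\le p(a_l)+\varepsilon/8+L\rho(\zeta,a_l)\qquad\text{for all }\zeta\in\Omega.$$
Taking $\lambda=L$ in (4), we obtain
$$v_\theta-v^*\le(\mathbb P_0-\mathbb P)p-\varepsilon/8+L\theta.$$
If $\theta\le\varepsilon/(16L)$, Hoeffding's inequality bounds $\Pr\{v^*\le v_\theta\}$ by $\exp(-\kappa N\varepsilon^2)$. □

When $d=2$, all scales contribute equally. The next proof adapts the stopping construction of Ajtai, Komlós and Tusnády [1] (see also [18]) to our cells.

**Proposition 6.** *Suppose $d=2$, and let $\mathbb P$ be the image under $\Gamma$ of the uniform distribution. Then $\mathbb E\Theta\ge\kappa\sqrt{\log N/N}$ for $N\ge16$.*

*Proof.* Write the samples as $\Gamma(u^1),\dots,\Gamma(u^N)$, and let $M=\lfloor\log_{16}N\rfloor$. Fix a smooth function $\psi$ with compact support in the open unit cube. Choose it odd under the reflection $u_1\mapsto1-u_1$, with positive integral over the half $u_1<1/2$.

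For a cell $R$ of level $j$, let $\psi_R$ be $4^{-j}$ times the copy of $\psi$ rescaled to $R$. Write $\partial\phi=(\nabla_s\phi,\nabla_w^2\phi)$. Then $|\partial\psi_R|\le C$. If $R$ has level $i<j$, the oscillation of $\partial\psi_R$ on a cell of level $j$ is at most $C2^{i-j}$.

Let $N_R$ be the number of samples in $R$. Let $\sigma_R$ be the sign of the count in the first half of $R$ minus the count in the second half, with ties decided by independent fair coins. Let $\mathcal F_j$ record the level-$j$ cell of each sample and the signs at levels below $j$. Given $\mathcal F_j$, the samples are independent and uniform in their cells. For $R$ of level $j$, symmetry and Khintchine's inequality give
$$\mathbb E[\sigma_R\mid\mathcal F_j]=0,\qquad \mathbb E\Big[\sigma_R\sum_{l=1}^N\psi_R(u^l)\,\Big|\,\mathcal F_j\Big]\ge\kappa\,4^{-j}\sqrt{N_R}.\tag{15}$$

Let $Z_j(u)$ be the sum of $\sigma_R\,\partial\psi_R(u)$ over all cells of level below $j$. For fixed $u$, this is a martingale with bounded increments. By Doob's inequality, there is a constant $\Lambda$ with
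$$\Pr\Big\{\max_{j\le M}|Z_j(u)|>\Lambda\sqrt M\Big\}\le\tfrac14 .$$
Call a cell of level $j<M$ *active* if it contains a point $u$ with $\max_{i\le j}|Z_i(u)|\le\Lambda\sqrt M$. This event is $\mathcal F_j$-measurable and has probability at least $3/4$. The cell of level zero is active, and so is the parent of any active cell.

Put $\phi=\sum_{R\text{ active}}\sigma_R\psi_R$. If the smallest active cell containing $u$ has level $j$, then $\partial\phi(u)=Z_{j+1}(u)$. The oscillation of $Z_j$ on that cell is at most $C$. Hence $|\partial\phi|\le C_1\sqrt M$ everywhere, for a constant $C_1$.

For $j<M$, we have $\mathbb EN_R=16^{-j}N\ge16$. By Chebyshev's inequality, $N_R\ge16^{-j}N/2$ with probability at least $3/4$. With probability at least $1/2$, this holds and $R$ is active. Therefore (15) gives
$$\mathbb E\,\frac1N\sum_l\phi(u^l)\ge\frac\kappa N\sum_{j<M}16^j\,4^{-j}\sqrt{16^{-j}N}=\frac{\kappa M}{\sqrt N},\qquad\text{while }\int\phi=0.\tag{16}$$

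Extend $\phi$ by zero outside the unit cube, and define
$$g(\xi)=p(\xi)-\frac{\phi(s,z(\xi))}{C_1\sqrt M}\qquad\text{for }\xi\in F_s.$$
This is unambiguous, because a point shared by two of these faces has $z(\xi)\notin[0,1]^k$. The bound on $\nabla_w^2\phi$ makes $g$ convex on every $F_s$.

The gradient of $\phi/\sqrt M$ is bounded by a constant, and $\phi$ vanishes for $w\notin(0,1)^k$. Together with Lemma 3, this makes $g$ Lipschitz on $\bigcup_sF_s$, with a deterministic constant $L$ independent of $N$. Extend $g$ to $\Omega$ with the same constant.

By Lemma 2 and compactness, for every $\delta>0$ some finite maximum $f$ of affine minorants of $g$ satisfies $f\ge g-\delta$ on the support of $\mathbb P$. Also $(f/L)^\sharp\le g/L$. Thus (6) gives $L\Theta\ge(\mathbb P-\mathbb P_0)g$. Take expectations and use (16) and $\mathbb E(\mathbb P-\mathbb P_0)p=0$. □

## 4.3 The Smallest Valid Radius

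Combining the two subsections gives the main result.

**Theorem 2.** *Let $\Omega\subset\mathbb R^m$ be compact, convex and semialgebraic with nonempty interior, and let $d=d(\Omega)$. For every $N$ and $\beta\in(0,1)$, the radius*
$$\theta=C\,r_d(N)+B\sqrt{\frac1{2N}\log\frac1{1-\beta}}\tag{17}$$
*is valid at level $\beta$. Conversely, for each $\beta\in(0,1)$ there is $\kappa=\kappa(\Omega,\rho,\beta)>0$ such that, for all large $N$,*
$$\theta_N(\Omega,\beta)\ge\kappa\begin{cases}N^{-1/2},&d<2,\\ \sqrt{\log N/N},&d=2,\\ N^{-1/d},&d>2.\end{cases}\tag{18}$$
*If $d\ge2$, then at radii below this lower bound, the infimum of the probability of (G3) over distributions and instances tends to zero.*

*Proof.* Validity of (17) follows from Theorem 1, (7) and (12).

For $d>2$, the remaining claims follow from Proposition 5. For $d=2$, Proposition 6 and (7) give $\Pr\{\Theta\le\frac12\mathbb E\Theta\}\le N^{-\kappa}$, and Theorem 1 applies.

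For $d<2$, let $\mathbb P$ be uniform on $\Omega$, and let $f$ be a nonconstant affine 1-Lipschitz function. Using $f$ and $-f$ in (6) gives $\Theta\ge|(\mathbb P-\mathbb P_0)f|$. The central limit theorem and Theorem 1 finish the proof. □

# 5 Examples and the Value of Data

## 5.1 Common Supporting Spaces

The faces of a product are the products of faces, so $d(\Omega_1\times\Omega_2)=d(\Omega_1)+d(\Omega_2)$. Table 1 follows by listing faces.

| Support in $\mathbb R^m$ | A maximizing pair $(t_k,k)$ | $d$ |
|---|---|---|
| Polytope | $(0,m)$ | $m/2$ |
| Product of $m/2$ discs | $(m/2,0)$ | $m/2$ |
| Ball in $\mathbb R^{m-j}$ times $[0,1]^j$, $j\le m-2$ | $(m-j-1,j)$ | $m-1-j/2$ |
| Bounded circular cone, $m\ge3$ | $(m-2,1)$ | $m-3/2$ |
| Ellipsoid, $m\ge2$ | $(m-1,0)$ | $m-1$ |

Table 1: Effective Dimensions of Common Supports

The third row shows that every multiple of $1/2$ between $m/2$ and $m-1$ occurs. We can now decide when formula (2) provides a guarantee.

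**Corollary 1.** *Let $\Omega$ be as in Theorem 2. Suppose that $m\le2$, or that $m=3$ and the extreme points of $\Omega$ form a set of dimension at most one. Then there is $\beta_0(\Omega,\rho)<1$ such that (2) is valid for every $N$ and every $\beta\in[\beta_0,1)$. In all other cases, for every fixed $\beta$, the worst-case probability of (G3) at radius (2) tends to zero as $N\to\infty$.*

*Proof.* If $m\le2$, then $d\le1$. If $m\ge4$, then $d\ge2$. If $m=3$, faces of positive dimension contribute at most $3/2$ to (3), so $d<2$ exactly when $t_0\le1$. Thus the stated condition is equivalent to $d<2$.

The second term of (17) is half of (2). If $d<2$, this term exceeds $CN^{-1/2}$ once $\beta$ is close enough to one. If $d\ge2$, radius (2) eventually falls below (18). □

In three dimensions, therefore, a radius of order $N^{-1/2}$ suffices on a box, a circular cylinder or a cone, but not on a ball. The facility location experiment of [20], with three demands in intervals, has a support of the first kind.

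## 5.2 The Effect of Enlarging the Support

At a fixed radius, a tighter support gives a less conservative model. When the radius must also be valid, the comparison can reverse. Let
$$v_{\rm RO}=\min_{x\in X}\Big\{c^\top x+\max_{\xi\in\Omega}\mathcal Q(x,\xi)\Big\}$$
be the value of the robust problem.

**Corollary 2.** *Let $\Omega$ be as in Theorem 2, with $d>2$. Fix $\beta$, $\mathbb P$ and an instance with $v_{\rm RO}>v^*$. At the smallest valid radius, $\mathbb Ev_\theta-v^*$ has exact order $N^{-1/d}$.*

*Suppose also that the second-stage cost is finite on a box $\Omega'\supset\Omega$. The model with support $\Omega'$ and radius $\theta_N(\Omega',\beta)$ provides the same confidence level, and its value $v'_\theta$ satisfies $\mathbb Ev'_\theta-v^*\le C\,r_{m/2}(N)$. Here the constants may depend on the instance, $\mathbb P$, $\Omega'$ and $\beta$.*

*Proof.* Let $L$ be a Lipschitz constant of $\mathcal Q$ in $\xi$. Evaluating either model at an optimal solution of (SP) bounds its expected value by $v^*+L\theta$. Theorem 2 gives both upper bounds.

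For $\theta\le B$ and $\zeta\in\Omega$, the mixture $(1-\theta/B)\mathbb P_0+(\theta/B)\delta_\zeta$ belongs to $\mathcal D_\theta$. Hence
$$v_\theta\ge(1-\theta/B)v_0+(\theta/B)v_{\rm RO}.$$
The class $\{\mathcal Q(x,\cdot):x\in X\}$ has entropy $O(\log(1/\varepsilon))$, because $\mathcal Q$ is Lipschitz in $x$. After rescaling, (5) gives $\mathbb Ev_0\ge v^*-CN^{-1/2}$. Therefore
$$\mathbb Ev_\theta-v^*\ge\frac\theta B(v_{\rm RO}-v^*)-CN^{-1/2},$$
and (18) completes the proof. □

For an ellipsoid in $\mathbb R^{10}$, the excess is of order $N^{-1/9}$ with the true support and at most of order $N^{-1/5}$ with a bounding box.

# 6 Summary

A Wasserstein ball can certify all two-stage linear programs of the form (1) without containing the true distribution. We expressed the exact worst-case confidence level through one statistic. For convex semialgebraic supports, we showed that the required radius is governed by $d(\Omega)=\max_k(t_k+k/2)$. A polytope halves the dimension that enters the rate, while an ellipsoid lowers it by only one.

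The analysis has three limits. The constants depend on the support and are not explicit. At $d=2$, our bounds differ by a factor $\sqrt{\log N}$. Finally, the lower bounds concern radii chosen without reference to the instance or the distribution: the instances grow with $N$, and the distributions may concentrate at or near the boundary. Smaller radii that use additional information, such as those in [3, 9, 15], are therefore not excluded.
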